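# On the Size of Binary Decision Diagram Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large the antecedent of a binary decision diagram rule must be to reach a given support and confidence. For $m$ distinct objects with $n$ binary attributes, where $m/n\to\infty$, we show that the worst-case size is $(I+o(1))\,m/\log_2(m/n)$. Here $I$ is the least mutual information between antecedent and consequent that the thresholds allow. The bound is attained in randomized polynomial time. Read-once antecedents can need $\Omega(m)$ nodes when $m\le n^2/8$ and $I$ is bounded away from zero.

## 1 Introduction

A rule mined from a database is usually judged by its support and confidence [1]. Maruyama, Shoudai and Miyano [12] studied *binary decision diagram rules* (BDDRs), in which the antecedent and the consequent are binary decision diagrams (BDDs). They judged such a rule by two *I/O ratios*, which determine its support and confidence, or by a *symmetric difference ratio*. They showed that finding an antecedent for a given consequent is NP-complete when it must have certain normal forms. To obtain general BDDs they proposed a heuristic, which grows a decision tree by ID3 [14] and merges its nodes by Bryant's algorithm [6].

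On $m$ distinct objects, a decision tree with $m-1$ tests fits any consequent. The reason for passing to a BDD is to obtain something smaller. This raises a question: *what size of antecedent suffices to reach given ratios, whatever the data and the consequent are?* The answer is the best size guarantee that a mining algorithm can offer. It is also the size at which good ratios alone cease to be evidence of a regularity in the data.

The closest earlier results concern the hardest Boolean functions. When the objects are all $2^n$ vectors, an exact fit needs $(1+o(1))2^n/n$ BDD nodes in the worst case [8, 5]; see [9] for refinements. Pippenger [13] showed that an entropy factor accounts for unspecified values and permitted errors in circuits and formulas. For circuits, arbitrary domains were treated by Andreev [2] and by Andreev, Clementi and Rolim [3], and the worst case on $m$ points is $\Theta(m/\log m)+O(n)$. We know of no corresponding result for BDDs. A circuit can cheaply hash its input to $O(\log m)$ bits. A BDD that computes a hash in the usual way spends about $n$ nodes per hash value, so it can afford only about $m/n$ values.

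We answer the question, including the leading constant, whenever $m/n\to\infty$, however slowly. We first show that every $2\times2$ table of antecedent against consequent with mutual information $I$ is realized exactly with
$$(I+o(1))\,\frac{m}{\log_2(m/n)}$$
nodes. We then construct data on which this is optimal for almost all consequents. In particular, the hardest partial Boolean function on $m$ points has BDD size $(1+o(1))m/\log_2(m/n)$. At $m=2^n$ this is the classical bound. At $m\approx n\log n$ it has order $n\log n/\log\log n$, whereas circuits have size $O(n)$.

Finally, we show that for $m\le n^2/8$ the saving requires attributes to be tested more than once. The heuristic of [12] therefore cannot attain it.

Our construction uses a shared library of subfunctions, as in Lupanov's method [10]. From perfect hashing it borrows the choice of a function for each bucket [4] and the solution of constraints in triangular order [11]. The main new step, in Section 3.5, stores the consequent in a chain of permutations that can be chosen one at a time.

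## 2 Preliminaries

We assume throughout that distinct objects have distinct attribute vectors. Thus *data* is a set $X\subseteq\{0,1\}^n$ of $m$ *objects*, and the coordinates are the *attributes*. Logarithms are binary, $[j]=\{1,\dots,j\}$, and
$$d=m/n,\qquad t=\log d.$$

A *BDD* is a rooted directed acyclic graph with two terminal nodes, one of which is the *goal node*. Every other node tests an attribute and has a 0-edge and a 1-edge. The *size* is the number of non-terminal nodes. We write $S(B)$ for the set of objects that $B$ *accepts*, that is, leads to the goal node. As in [12], a path may test an attribute repeatedly. If no path does so, $B$ is *read-once*.

For a BDDR $(B_a,B_c)$, put $S=S(B_a)$ and $P=S(B_c)$. The rule holds with respect to the I/O ratios $\varepsilon_a,\varepsilon_c$ if $|S|/m\ge\varepsilon_a$ and $|S\cap P|/|S|\ge\varepsilon_c$. It holds with respect to the symmetric difference ratio $\varepsilon$ if $|S\triangle P|/|S|\le\varepsilon$. The consequent matters only through $P$, which may be any subset of $X$. Objects in $P$ are *positive* and the others are *negative*.

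Let $I(S;P)\le1$ be the mutual information of the events $x\in S$ and $x\in P$ for a uniform $x\in X$. Let $H$ be the binary entropy and $D(\cdot\|\cdot)$ the binary relative entropy. We use two standard facts [7]. If $|S\cap P|=\alpha|P|$, $|S\setminus P|=\beta|X\setminus P|$ and $0<q<1$, then
$$|P|\,D(\alpha\|q)+|X\setminus P|\,D(\beta\|q)=m\,I(S;P)+m\,D(|S|/m\,\|\,q).\tag{1}$$
Also,
$$\frac{2^{jH(i/j)}}{j+1}\le\binom ji\le2^{jH(i/j)}.\tag{2}$$

Let $V$ be a set of attributes and $R$ a power of two. A linear map $\lambda:\mathbb F_2^V\to\mathbb F_2^{\log R}$ is computed with $R|V|$ nodes, one for each attribute and partial sum. This diagram has $R$ exits, and an object entering with partial sum $z$ leaves at $z+\lambda(x)$. A random linear map agrees on two distinct vectors with probability $1/R$. A random affine map has uniform, 3-wise independent values.

## 3 Finding a small antecedent of a BDDR

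Given $P$, all three ratios depend only on $|S\cap P|$ and $|S\setminus P|$. We realize these two numbers exactly.

**Theorem 1** *For every $\delta>0$ there is $d_0$ such that the following holds when $m/n\ge d_0$. For all data $X$ and all $P,S\subseteq X$, there is a BDD $B_a$ of size at most*
$$(I(S;P)+\delta)\,\frac m{\log(m/n)}$$
*with $|S(B_a)\cap P|=|S\cap P|$ and $|S(B_a)\setminus P|=|S\setminus P|$. For fixed $\delta$, it can be found in expected polynomial time.*

The proof occupies this section. We give each object a weight that measures the information needed for it. Almost all of the size bound is then spent on nodes that each serve objects of total weight about $t$, by pointing to one of nearly $2^t$ destinations.

### 3.1 Weights and quotas

Fix $0<\eta<1/8$. Constants in $O(\cdot)$ may depend on $\eta$ only, and $d$ is sufficiently large.

Take $\alpha,\beta\in[0,1]$ as in (1), and put $\ell=\lceil\log(3/\eta)\rceil$. Choose a multiple $q\in(0,1)$ of $2^{-\ell}$ within $2^{-\ell}$ of $a=|S|/m$. Then $D(a\|q)\le(a-q)^2/(q(1-q)\ln2)\le\eta$.

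Give each positive object the *weight* $D(\alpha\|q)+\eta$ and each negative object the weight $D(\beta\|q)+\eta$. Weights lie in $[\eta,\ell+1]$. Write $\omega(A)$ for the weight of a set $A$. By (1),
$$W:=\omega(X)\le(I(S;P)+2\eta)m.$$
Put
$$k=(1-4\eta)t,\qquad w=2^{\lfloor(1-2\eta)t\rfloor},\qquad G=d^{1-\eta},\qquad K=2^{\lceil4\log t\rceil}.$$
Let $\mathcal R=\{\lceil(1+\eta)^j\rceil:j=0,1,\dots\}$. For $z\ge0$, let $\lceil z\rceil_*$ be the least member of $\mathcal R$ that is at least $z$. Then $\lceil z\rceil_*\le(1+\eta)z+1$.

Call a quantity *negligible* if it is $O(m/t^2)$. In particular, $t^{O(1)}(nG+mw/G)$ is negligible. During the construction we *discard* a negligible expected number of objects. We ignore what the BDD does on them until Section 3.6. Different random choices are independent.

We shall give *quotas* to certain families of disjoint sets $A_1,A_2,\dots$. If $A_i$ has $j_i$ positive objects, its positive quota is
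$$\lfloor\alpha(j_1+\dots+j_i)\rfloor-\lfloor\alpha(j_1+\dots+j_{i-1})\rfloor.$$
This lies in $[0,j_i]$ and differs from $\alpha j_i$ by less than 1. The sum of these quotas differs from $\alpha\sum j_i$ by less than 1. Negative quotas are defined in the same way with $\beta$. An assignment of bits *fits* $A_i$ if the numbers of positive and negative objects receiving 1 equal the two quotas.

**Lemma 1**

*(a) Let objects of total weight at most $g(k+1)$ be placed in $g$ bins, uniformly and 5-wise independently. Call a bin heavy if its weight exceeds the average by more than $\eta t/3$. Each object lies in a heavy bin with probability $O(t^{-2})$.*

*(b) Let $A,A'$ be disjoint, possibly empty, sets with quotas, of total weight at most $(1-3\eta)t$. Independent bits of mean $q$ fit both sets with probability at least $d^{\eta/2}/w$.*

*Proof.* (a) Condition on the bin of one object. The weight of the other objects in this bin is a sum of bounded, nonnegative, 4-wise independent variables. Its mean is at most the average, which is at most $t$. Its fourth central moment is therefore $O(t^2)$, and a deviation of $\eta t/4$ has probability $O(t^{-2})$.

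(b) By (2), a set of $j\ge1$ positive objects meets its quota $i$ with probability at least $2^{-jD(i/j\|q)}/(j+1)$. Since $|i/j-\alpha|<1/j$ and $|H(z)-H(z')|\le H(|z-z'|)$, we have
$$jD(i/j\|q)\le jD(\alpha\|q)+O(\log(j+1)).$$
The same holds for negative objects, with $\beta$. There are at most four such factors, each with $j=O(t)$. Their product is at least $2^{-(1-3\eta)t}t^{-O(1)}\ge d^{\eta/2}/w$. ∎

### 3.2 Clusters and blocks

Grow a decision tree by splitting a leaf whenever some attribute divides its objects into two parts, each of size at least $t^2$. Call the sets at the final leaves *clusters*. There are at most $m/t^2$ of them. Each cluster $C$ has a *center* $c\in\{0,1\}^n$ such that, at each attribute, fewer than $t^2$ objects of $C$ differ from $c$.

Suppose that an object is known to belong to one of $Q$ specified clusters. With $Q-1$ nodes we can send it to a destination depending on its cluster: copy the paths of the tree to those clusters, and bypass the nodes with one child. We call this a *dispatch*.

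A cluster is *small* if $|C|\le G$, and *large* otherwise. For large $C$, let $n_C$ be the largest number of the form $2^i-1$, $i\ge0$, that is at most $nG^2/|C|^2$. Discard any object of a large cluster that equals its center.

We order the attributes greedily, using the objects of the large clusters. At each step, choose the unused attribute at which the greatest weight of remaining objects differ from their centers, and set those objects aside. The weights set aside are nonincreasing. Number the attributes in this order, and let $U_i=\{2^i,\dots,2^{i+1}-1\}\cap[n]$.

For $x$ in a large cluster $C$, let $\phi(x)$ be the first attribute at which $x$ differs from $c$. Call $x$ *early* if $\phi(x)\le n_C$, and *late* otherwise.

Now reorder each $U_i$ by the same greedy procedure, using only the late objects with $\phi(x)\in U_i$, and update the numbering and $\phi$. This changes neither the set $U_i$ containing $\phi(x)$ nor whether $x$ is late. Let $\mu_v$ be the weight of the late objects with $\phi(x)=v$. By the second ordering, $\mu_v$ is nonincreasing on $U_i$. Step $2^i$ of the first ordering set aside weight at most $W/2^i$, and its choice was maximal. Hence $\mu_v\le W/2^i$ on $U_i$.

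Put $\Gamma_v=\lceil\mu_v/(Kwk)\rceil_*$. Then
$$Kw\sum_v\Gamma_v\le\frac{1+\eta}k\sum_v\mu_v+Kwn.\tag{3}$$
A *block* is a maximal interval within some $U_i$ on which $\Gamma_v$ is constant. A large cluster $C$ *uses* the blocks after position $n_C$. Let $Q_V$ be the number of clusters that use the block $V$.

If a cluster of size $N$ uses a block in $U_i$, then $nG^2/(2N^2)<2^i\le n$. There are $O(\log N)$ such $i$. For each of them $W/2^i\le4dN^2/G^2\le N^2$, so $U_i$ has $O(\log N)$ blocks. Since $(\log^2N)/N$ decreases for $N\ge G$,
$$\sum_VQ_V=O\Big(\sum_{C\text{ large}}\log^2|C|\Big)=O(mt^2/G).\tag{4}$$

### 3.3 Routing the objects

The BDD begins with the tree of clusters. Objects of large clusters next pass through a random affine map on all attributes with $K$ values, called *colors*. Discard an object if another object in its cluster has the same color and the same value of $\phi$. This has probability at most $t^2/K\le t^{-2}$.

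For each color we build separate tests. A *test on $V$* computes a random linear map on the attributes in $V$ with $w$ values. A dispatch at each exit then decides whether the value equals the value at the object's center. If $Q$ clusters use the test, it costs at most $w(|V|+Q)$ nodes.

An object of $C$ is dispatched to the test on $[n_C]$, which is skipped if $n_C=0$. It then takes the tests on the blocks used by $C$, in order, and leaves this sequence at the first test that reports a difference. With probability $1-1/w$, this is the test containing $\phi(x)$. Otherwise we discard it.

The distinct prefixes $[n_C]$ have total length at most $2n$. Together with (4), this shows that the nodes built so far are negligible in number.

A *piece* is either a small cluster, or the nonempty set of remaining early objects of one color in one large cluster. There are at most $m/t^2+Km/G$ pieces. It remains to serve the pieces and the late objects.

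### 3.4 Serving the pieces

For a piece $A\subseteq C$, put $g=g(A)=\lceil\omega(A)/k\rceil_*$. Then $g\le|C|$. The objects of $A$ are distinguished by the first
$$\nu_g=\min(n,\lfloor nG^2/g^2\rfloor)$$
attributes. Indeed, if $C$ is small, then $\nu_g=n$. If $C$ is large, then $\nu_g\ge n_C$, and $\phi$ is injective on $A$.

For each value $g$ that occurs, build a random linear map on $[\nu_g]$ with between $gt^3$ and $2gt^3$ values. Merge its exits into $g$ exits by a uniformly random function. Make one copy for each color and one for the small clusters. The total cost is
$$O\Big(Kt^3\sum_{g\in\mathcal R}g\nu_g\Big)=O(Kt^3nG),$$
which is negligible.

Send each piece $A$ to its copy, which divides it into $g(A)$ bins. Discard objects that collide with another object of $A$ under the linear map. Since $|A|=O(gt)$, this has probability $O(t^{-2})$ for each object. The others have independent uniform bins. Discard the heavy bins, using Lemma 1(a). Give quotas to the remaining bins of $A$ as one family.

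Next build a library shared by all pieces. Take a random linear map $\lambda$ on all attributes with $K$ values, and $w$ tables of $K$ independent bits of mean $q$. Each table defines a BDD that accepts $x$ when its entry at $\lambda(x)$ is 1. These BDDs have $wKn$ nodes in total, which is negligible.

A remaining bin has $O(t)$ objects, so $\lambda$ is injective on it with probability $1-O(t^{-2})$. In that case, by Lemma 1(b), some table fits it with probability at least $1-\exp(-d^{\eta/2})$. Discard the bins that no table fits, and dispatch every other bin to a fitting BDD. This is possible because a cluster has at most one bin at each exit. These dispatches cost at most
$$\sum_Ag(A)\le\frac{1+\eta}k\sum_A\omega(A)+O(m/t^2).\tag{5}$$

### 3.5 Serving the late objects

Fix a block $V$, and let $\Gamma$ be the common value of $\Gamma_v$ on it. Put $r=\lceil t^2\rceil$ and $b=\lceil(r+1)t\rceil$. For each cluster $C$ using $V$, choose uniform elements $\gamma_C\in[\Gamma]$ and $z_C\in\mathbb F_2^b$.

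**Cells.** A *cell* consists of the remaining late objects with a given $\phi(x)=v\in V$, a given color and a given $\gamma_C$. Its objects belong to distinct clusters.

Discard every cell of weight greater than $w(k+1)$. To bound the loss, fix a late object $x$, and estimate the weight of its cell as if no late object had been discarded. Each cluster contributes $O(t^2)$. The contributions of the clusters not containing $x$ are uncorrelated, because the colors are 3-wise independent and the $\gamma_C$ are independent. Their sum has mean at most $\mu_v/(K\Gamma)\le wk$ and variance $O(t^2wk)$. By Chebyshev's inequality, $x$ is discarded here with probability $O(t^3/w)$.

Each remaining cell has at most $d$ objects. Discard it if some nonempty set of at most $r$ of its vectors $z_C$ sums to zero. This has probability at most $d^r2^{-b}\le1/d$.

**Hash bits.** Fix a color. Given independent uniform *seeds* $s_u\in\mathbb F_2^b$ for $u\in V$, define a *hash bit* by
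$$\xi(x)=\Big\langle z_C,\ \sum_{u\in V}(x_u+c_u)s_u\Big\rangle\qquad(x\in C).$$
If $\phi(x)=v$, then $\xi(x)$ is $\langle z_C,s_v\rangle$ plus a function of the seeds $s_u$ with $u>v$. Conditional on those later seeds, its values on a remaining cell at $v$ are therefore uniform and $r$-wise independent.

A hash bit costs at most $4b(|V|+Q_V)$ nodes. To see this, write
$$\xi(x)=\sum_{j=1}^bz_{C,j}\big(\lambda_j(x)+\lambda_j(c)\big),\qquad\lambda_j(y)=\sum_{u\in V}s_{u,j}\,y_u.$$
For each $j$ and each of the two values of the partial sum, compute $\lambda_j(x)$ and dispatch to the next partial sum.

Using independent seeds for all hash bits, form a function $h$ with values in $[w]$ from $\log w$ hash bits. Also form Boolean functions $F_1,\dots,F_w$ of mean $q$, each from $\ell$ hash bits. Each function is computed by a binary tree of copies of the diagram just described, and $O(w)$ copies suffice altogether. By (4), their cost over all blocks and colors is negligible.

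**Chains.** For each $\gamma\in[\Gamma]$, build a *chain*. It has one layer for each $v\in V$, in increasing order. The layer has $w$ nodes, indexed by *states* in $[w]$, which all test $v$. The 0-edges keep the state. The 1-edges apply a permutation $\pi_v$, to be chosen separately for each chain. An object that leaves the chain in state $\rho$ is accepted if $F_\rho(x)=1$. Over all blocks and colors, the chains have $Kw\sum_v\Gamma_v$ nodes.

For a vector $y$, let $\Pi_y$ be the permutation of states performed by the whole chain on input $y$. Let $\Pi_{y,v}$ be the one performed by the layers after $v$. When $x\in C$ leaves the sequence of tests at $V$, the BDD computes $h(x)$ and dispatches $x$ to the initial state
$$\Pi_c^{-1}(h(x))$$
of chain $\gamma_C$. These dispatches cost at most $wQ_V$ nodes for each block and color, which is negligible in total.

This initial state cancels the effect of the layers before $\phi(x)$. Indeed, let $Z$ be the cell of this chain at $v$, and let $x\in Z$. From that initial state, $x$ and $c$ reach the same node of layer $v$, and $c$ leaves the layer in state
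$$\tau(x)=\Pi_{c,v}^{-1}(h(x)).$$
Put
$$A_\sigma=\{x\in Z:x_v=1,\ \tau(x)=\sigma\},\qquad A'_\sigma=\{x\in Z:x_v=0,\ \tau(x)=\sigma\}.$$
Recall that $x_v\ne c_v$. If $\pi_v(\sigma)=\sigma'$, then the objects of $A_\sigma$ leave the layer in state $\sigma'$, and those of $A'_{\sigma'}$ leave it in state $\sigma$. An object leaving it in state $\rho$ receives the output
$$\Phi(x,\rho)=F_{\Pi_{x,v}(\rho)}(x).$$
Neither $\tau$ nor $\Phi$ depends on any $\pi_u$ with $u\le v$.

**Choosing the permutations.** We choose the $\pi_v$ in decreasing order of $v$, using only the seeds $s_u$ with $u\ge v$. Condition on all seeds with $u>v$. This fixes the later layers.

First reveal the seeds of $h$ at $v$. The values $\tau(x)$, $x\in Z$, are uniform and $r$-wise independent. Apply Lemma 1(a) separately to the objects with $x_v=1$ and to those with $x_v=0$. Empty the heavy sets by discarding their objects. The two averages sum to at most $k+1$, so now
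$$\omega(A_\sigma)+\omega(A'_{\sigma'})\le k+1+2\eta t/3\le(1-3\eta)t$$
for all $\sigma,\sigma'$. Give quotas to these $2w$ sets as one family.

Next reveal the seeds of $F_1,\dots,F_w$ at $v$. Each $\Pi_{x,v}$ is a permutation, and different $F_\rho$ have independent seeds. Hence the bits $\Phi(x,\rho)$, for $(x,\rho)\in Z\times[w]$, are $r$-wise independent and have mean $q$.

Form a bipartite graph on two copies of $[w]$. Join $\sigma$ to $\sigma'$ if $\Phi(\cdot,\sigma')$ fits $A_\sigma$ and $\Phi(\cdot,\sigma)$ fits $A'_{\sigma'}$. Distinct pairs involve disjoint sets of $O(t)$ bits, so the edges are pairwise independent. By Lemma 1(b), each has probability $p_{\sigma\sigma'}\ge d^{\eta/2}/w$.

Give each edge that is present the value $1/(wp_{\sigma\sigma'})$. The sum $T_y$ of the values at a vertex $y$ has mean 1 and variance at most $d^{-\eta/2}$.

Suppose that a maximum matching has size $w-e$. By König's theorem, some set of $j$ left vertices has at most $j-e$ neighbors. The sum of $T_y$ over this set is at most the sum over its neighbors. It follows that $e\le\sum_y|T_y-1|$, and so
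$$\mathbb E\,e\le2wd^{-\eta/4}.$$
Extend a maximum matching to a permutation $\pi_v$, and discard the $O(te)$ objects belonging to the added pairs. All the other sets of the cell are fitted. By (3), the expected number of objects discarded in this step, over all cells, is $O(md^{-\eta/4})$.

### 3.6 Correcting the counts

Complete all unspecified edges by sending them to a terminal node, and call the result $B$. It is acyclic, since edges between its parts lead only to later tests or to later stages of the construction. The pieces and the late objects are disjoint. By (3) and (5), $B$ has size at most
$$(1+\eta)W/k+O(m/t^2).$$

The objects not discarded are partitioned into sets that $B$ fits. Thus $|S(B)\cap P|$ differs from $\alpha|P|$ by at most the number of discarded objects plus the number of families with quotas. The same holds for the negative objects. There is at most one family for each piece or cell, so their number is negligible. We can therefore obtain the exact counts by reversing the output on a set $E$ of negligible expected size.

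If $E\neq\emptyset$, put the following diagram in front of $B$. A decision tree with $|E|-1$ nodes separates the objects of $E$. Every $x\in X$ reaches the leaf of some $y(x)\in E$. From that leaf it enters a shared random linear map $\lambda$ with $K$ values, with initial partial sum $\lambda(y(x))$. If the result is nonzero, then $x\notin E$, and we send $x$ to $B$. The exit zero receives $E$ and at most $m/K$ other objects in expectation. A second decision tree gives all of these their desired outputs.

The expected added size is at most $2\,\mathbb E|E|+Kn+m/K$, which is negligible. By Markov's inequality, with probability at least $1/2$ the final size is at most
$$\frac{(1+\eta)(I(S;P)+2\eta)}{1-4\eta}\cdot\frac mt+O(m/t^2).$$
This gives the required bound for sufficiently small $\eta$ and large $d$. The construction uses only greedy choices, sampling, table searches and bipartite matching. Repeating it until the size bound holds takes expected polynomial time. Theorem 1 follows. ∎

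## 4 Data that require large antecedents

We first turn a count of BDDs into a bound on mutual information.

**Lemma 2** *Fix $X$ and a class of BDDs. Let $N_s$ be the number of sets $S(B)$ given by members of size at most $s$. Let $P$ be uniform among the subsets of $X$ of any fixed cardinality. With probability at least $1-1/m$, every member $B$ of size $s\le m$ satisfies*
$$m\,I(S(B);P)\le\log N_s+4\log(m+1).$$

*Proof.* Fix $S$ and $i$. By (2),
$$\Pr[\,|S\cap P|=i\,]=\binom{|S|}i\binom{m-|S|}{|P|-i}\Big/\binom m{|P|}\le(m+1)2^{-mI},$$
where $I$ is the value of $I(S;P)$ on this event. Take a union bound over the $m+1$ values of $s$, the $N_s$ sets for each, and the at most $m+1$ values of $i$. ∎

Counting all BDDs on $n$ attributes gives only a lower bound of order $m/\log m$. To obtain the right denominator, we spread the objects over disjoint groups of attributes.

**Theorem 2** *For every $\delta>0$ there is $d_0$ such that, whenever $d_0n\le m\le2^n$, some data $X$ has the following property. For all but a fraction $1/m$ of the sets $P\subseteq X$ of each cardinality, every BDD $B_a$ has size at least*
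$$(I(S(B_a);P)-\delta)\,\frac m{\log(m/n)}.$$

*Proof.* If $n\le\lceil2t\rceil$, take any data $X=X_1$, and put $r=n$, $J=1$ and $M=m$.

Otherwise, put $r=\lceil2t\rceil$ and take $J=\lfloor n/r\rfloor$ disjoint groups of $r$ attributes. Then $M=\lceil m/J\rceil\le2rd+1\le2^r-1$. Let $X=X_1\cup\dots\cup X_J$ have $m$ objects, where $X_i$ consists of at most $M$ nonzero vectors supported in group $i$. In both cases $r=O(t)$ and $M=O(td)$.

Let $B$ have size at most $s$. Let $s_i$ be the least size of a BDD on group $i$ that agrees with $B$ on $X_i$. Setting the other attributes to zero leaves only nodes labeled in group $i$, so $\sum s_i\le s$. A decision tree shows that $s_i\le M$.

A BDD with $s_i$ reachable non-terminal nodes is described by a binary spanning tree, the node labels, and the targets of the other $s_i+1$ edges. This gives at most $(4r)^{s_i}(M+2)^{s_i+1}$ possibilities. There are at most $2^{s+J}$ sequences $(s_i)$. Therefore
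$$\log N_s\le(s+J)\log(8r(M+2))=(s+J)(t+O(\log t)).$$
For $s\le m/t$ this is at most $st+o(m)$ as $d\to\infty$, since $J\le n$. Lemma 2 now gives the claim. For $s>m/t$ the claim follows from $I\le1$. ∎

Theorems 1 and 2 together answer our question.

**Corollary 1** *Let $m\le2^n$ and $m/n\to\infty$. In each case below, the size of a smallest antecedent, maximized over data and consequents, is $(I^*+o(1))\,m/\log(m/n)$.*

*(a) For an exact fit $S(B_a)=P$, we have $I^*=1$.*

*(b) Fix $0<p<\varepsilon_c\le1$ and $0<\varepsilon_a<p/\varepsilon_c$. For consequents with $|P|=\lfloor pm\rfloor$ and the I/O ratios $\varepsilon_a,\varepsilon_c$,*
$$I^*=H(p)-\varepsilon_aH(\varepsilon_c)-(1-\varepsilon_a)\,H\!\left(\frac{p-\varepsilon_a\varepsilon_c}{1-\varepsilon_a}\right).$$

*(c) Fix $0<p<1$ and $0\le\varepsilon<1$. For consequents with $|P|=\lfloor pm\rfloor$ and the symmetric difference ratio $\varepsilon$, $I^*$ is the least mutual information of two events $S,P$ with $\Pr[P]=p$ and*
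$$(1-\varepsilon)\Pr[S\setminus P]+(1+\varepsilon)\Pr[P\setminus S]\le\varepsilon p.$$

*Proof.* For (a), use Theorem 1 with $S=P$ and Theorem 2 with $|P|=\lfloor m/2\rfloor$. In (b) and (c), the theorems show that the coefficient is, up to $o(1)$, the least $I(S;P)$ among tables that meet the thresholds.

For (b), consider two events that meet the thresholds, with $\Pr[P]=p$. Add a random portion of the complement of $S$ to $S$ until $\Pr[P\mid S]=\varepsilon_c$. Then thin $S$ at random until $\Pr[S]=\varepsilon_a$. By the data processing inequality, neither step increases mutual information. The minimum is thus attained when both thresholds are tight, which gives the formula. The integer tables with $|S\cap P|=\lceil\varepsilon_a\varepsilon_cm\rceil+1$ and $|S\setminus P|=\lfloor\varepsilon_a(1-\varepsilon_c)m\rfloor$ meet the thresholds and approach this minimum.

For (c), the displayed constraint is a rearrangement of $\Pr[S\triangle P]\le\varepsilon\Pr[S]$. Multiplying the two optimal error probabilities by $|P|/p$ and rounding down gives admissible integer tables that approach the minimum.

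In both cases every limit of admissible integer tables satisfies the limiting constraints, so continuity gives the matching lower bound. ∎

Next we consider the heuristic of [12]. An ID3 tree is read-once, and Bryant's reduction preserves this property. On some data, such diagrams save only a constant factor over the trivial bound $m-1$.

**Theorem 3** *For every $\delta>0$ there are $c>0$ and $d_0$ such that, whenever $d_0n\le m\le n^2/8$, some data $X$ has the following property. For all but a fraction $1/m$ of the sets $P\subseteq X$ of each cardinality, every read-once BDD $B_a$ with $I(S(B_a);P)\ge\delta$ has size at least $cm$.*

*Proof.* Put $r=\lceil4d\rceil+1\le n$, and take $J=\lfloor n/r\rfloor$ disjoint groups of $r$ attributes. Since $J\binom r2\ge m$, we can choose $m$ objects that each have exactly two ones, both in the same group.

Let $B$ be read-once and of size at most $s\le m$. Restrict it to one group by setting the other attributes to zero. The *0-path* of a node follows 0-edges from that node to a terminal. The 0-path of the root has at most $r$ tests. Call the targets of their 1-edges *starts*.

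The 0-paths of the starts form a forest directed toward the terminals. Mark the starts, the terminals, and the nodes with at least two incoming forest edges. At most $2r+2$ nodes are marked. The non-terminal nodes of the forest split into *segments*, each running from a marked node to just before the next one.

With $O(r\log r)$ bits, record the labels, starts and terminal along the root's 0-path, and the marked node that follows each segment. For each node in a segment, also record a triple consisting of its segment, its label, and the terminal reached by taking its 1-edge and then following 0-edges.

These records determine the output on every object in the group, even when the triples are given as an unordered set. If neither of the object's ones is tested on the root's 0-path, its output is recorded. Otherwise, the first of them sends it to a start and is never tested again. The object then follows a known sequence of segments, in which its other one is tested at most once. The corresponding triple, or the final terminal if there is no such triple, gives its output.

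Over all groups, at most $s$ triples are chosen from at most $J(2r+2)\cdot2r\le20m$ possibilities. Hence
$$\log N_s\le O(n\log r)+20m\,H\!\left(\frac s{20m}\right).$$
The first term is $o(m)$ as $d\to\infty$. Choose $0<c<1$ with $20H(c/20)<\delta/2$, and apply Lemma 2. ∎
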